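# ADAPTING TO UNKNOWN TAILS IN REINFORCEMENT LEARNING UNDER HEAVY-TAILED DYNAMICS: OPTIMAL EXPONENTS AND A THRESHOLD AT 4/9

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much regret is lost by not knowing the tails in episodic reinforcement learning with heavy-tailed dynamics. We use the model of Anonymous (2026): a fixed horizon and action set, a countable state space of linear growth, nonnegative Lipschitz costs, increments with a bounded moment of order $r\in(1,2]$, and a drift condition. The answer depends on the offset $G$, which bounds how far the cost near the origin lies above zero. We give an algorithm that knows no tail, cost or drift parameter and has expected regret $\widetilde O(T^{1/r}+\min\{G,\sqrt T\}^{3-r})$ over $T$ steps. Our lower bounds show that every algorithm pays the first term, and that every algorithm with regret $\widetilde O(\sqrt T)$ under finite variance pays the second, up to logarithms. For fixed $G$, adaptation therefore costs at most logarithmic factors, whereas it has a polynomial cost in heavy-tailed bandits. For $G=T^\beta$, we characterize all simultaneously attainable regret exponents. One algorithm can attain the minimax exponent for every $r$ if and only if $\beta\le 4/9$.

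## 1 INTRODUCTION

In queues and other systems with bursty inputs, a single transition can move the state very far. Anonymous (2026) formulated reinforcement learning (RL) for such systems and analyzed a median-of-means algorithm. When the increments have a moment of order $r$, the Bellman targets have a moment of order $1+\epsilon<2$, and the state satisfies a drift condition, their regret bound is

$$\widetilde O\Big(T^{\,1-\frac{\epsilon}{1+\epsilon}\cdot\frac{r-1}{r}}\Big).$$

Their exploration bonus requires both $\epsilon$ and the corresponding moment bound.

This result could be improved by lowering the exponent or by removing the inputs. Experience with bandits suggests that one cannot fully do both. A bandit learner that does not know the moment order must lose a polynomial factor for some order (Genalti et al., 2024), because an apparently inferior action may hide a rare and very favorable outcome.

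We show that heavy-tailed dynamics behave differently. A favorable outcome is now a jump to a cheaper state, and the cost cannot fall below zero. Large gains can therefore hide only at expensive states, which a stable system seldom visits. This protection weakens when a large constant is added to the cost, and we find the exponent at which it fails.

Our contributions, all under the conditions of Section 3, are the following.

- We prove a lower bound that links the regret of any algorithm at two moment orders to the cost offset $G$. We also show that regret $\Omega(T^{1/r})$ is unavoidable even when $r$ is known.
- We give an algorithm with regret $\widetilde O(T^{1/r}+\min\{G,\sqrt T\}^{3-r})$ that needs only the horizon and the numbers of episodes and actions. For fixed $G$, $r=3/2$ and $\epsilon=1/2$, it lowers the exponent from $8/9$ to the optimal $2/3$.
- For $G=T^\beta$, we give a necessary and sufficient condition for a family of exponents $\rho(r)$ to be attained by one algorithm. The family $\rho(r)=1/r$ is attainable exactly when $\beta\le4/9$.

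## 2 RELATED WORK

The closest work is Anonymous (2026), from which we take the model and the comparison of stored targets with fixed reference targets. Retuning the truncation level in their equation 34 cannot give an exponent below $2/(1+r)$, which exceeds $1/r$. For heavy-tailed rewards with known moments, regret of order $T^{1/r}$ is established in bandits (Bubeck et al., 2013) and in finite MDPs (Zhuang & Sui, 2021; Chen et al., 2026). The MDP bounds grow with the number of states.

For bandits with unknown moments, Genalti et al. (2024) prove a polynomial loss, and Genalti & Metelli (2026) and Do & Nguyen (2026) study the limits of adaptation further. Huang et al. (2022) recover the minimax rate under a sign condition on truncated losses, and the exponent $(3-r)/2$ appears in one of their upper bounds. Cassel & Rosenberg (2026) exploit nonnegative losses in finite MDPs with bounded expected loss and finite unknown variance. We assume no sign condition on the increments and no finite variance, and our states and expected costs are unbounded.

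Several of our tools are borrowed. The estimator follows Catoni (2012), with the logarithmic transform used for semi-bounded rewards and in betting (Honda & Takemura, 2015; Waudby-Smith & Ramdas, 2024). Centering the values is potential-based shaping (Ng et al., 1999). The summation of propagated errors follows Jin et al. (2018) and Anonymous (2026). Hiding a rare favorable outcome is a standard device in lower bounds for adaptation (Hadiji & Stoltz, 2023; Genalti et al., 2024). What we add is a weighted test that pools large cost drops across states and steps, together with a construction showing that the resulting exponents are optimal.

## 3 PROBLEM FORMULATION

There are $K$ episodes of fixed length $H\ge2$, and $T=KH$. The state space $\mathcal X\subset\mathbb R$ is countable, and the actions are $0,\dots,A-1$ with $A\ge2$. Action $a$ at state $x$ incurs the observed cost $c(x,a)=g(x)+f(a)$ and leads to $X'\sim P(\cdot\mid x,a)$. Each episode begins where the previous one ended. An algorithm may use its whole history, including that of the current episode. With $V_h^\star$ and $Q_h^\star$ the optimal values,

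$$\mathrm{Regret}(K):=\mathbb E\sum_{k}\Big[\sum_{h}c(x_h^k,a_h^k)-V_1^\star(x_1^k)\Big]=\mathbb E\sum_{k,h}\big[Q_h^\star(x_h^k,a_h^k)-V_h^\star(x_h^k)\big].\tag{1}$$

The second form follows by telescoping the Bellman equation.

For $r\in(1,2]$ and $G,M\ge1$, let $\mathcal M(r,G,M)$ be the class of MDPs that satisfy the following conditions.

- **(C1)** $|\mathcal X\cap[-u,u]|\le M(1+u)$ for all $u\ge0$.
- **(C2)** $g$ is nondecreasing and $M$-Lipschitz, $0\le g(x)\le G+M|x|$, and $0\le f\le M$.
- **(C3)** $\mathbb E[|X'-x|^r\mid x,a]\le M$ for all $(x,a)$.
- **(C4)** $\mathbb E|x_1^1|^r\le M$, and $\mathbb E[|X'|^r\mid x,a]-|x|^r\le M-|x|^{r-1}/M$ for all $(x,a)$.

These are the growth, cost, moment and drift conditions of Anonymous (2026), where the offset $G$ is absorbed into the constants. That paper also assumes polynomial tails and a moment bound for the targets. Our upper bounds need neither, and for $r<2$ our lower bounds persist when both are imposed (Appendix F).

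Write $\langle x\rangle=1+|x|$. Summing (C4) over all steps, as in equation 30 of that paper, gives

$$\mathbb E\sum_{k=1}^K\langle x_1^k\rangle^{r-1}\le CT.\tag{2}$$

Our upper bounds use (C4) only through (2). It is thus enough that the drift inequality hold along the learner's trajectory.

Constants $c,C$ depend only on $H$, $A$, $M$ and the moment orders. The notation $\widetilde O$ hides such constants and a factor $(\log T)^{O(H)}$. Neither hides any dependence on $G$.

## 4 CHALLENGES IN LEARNING WITH UNKNOWN TAILS

This section is informal. A stable system with finite variance can have $\sqrt T/G$ states that are each visited $G^2$ times. A learner with total regret $\sqrt T$ can spend only about $G$ on a typical one. Suppose that at one of these states, an action with a surcharge of order $G^{1-s}$ lowers the cost by $G$ with probability $G^{-s}$. This respects a moment bound of order $s<2$. The learner is likely to miss the drop, and then loses $G^2\cdot G^{1-s}=G^{3-s}$. This exceeds $T^{1/s}$ once $G^{s(3-s)}>T$, and the maximum of $s(3-s)$ is $9/4$.

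A matching algorithm faces two difficulties. It may pay $G^{3-s}$ only a few times in total, so drops seen at some states must increase exploration at the others. Moreover, a hidden drop matters according to how often the optimal policy reaches it, and the learner may reach it much less often. We address the first difficulty with a global exploration budget and the second with weights passed forward through each episode.

## 5 BELLMAN ESTIMATION WITHOUT TAIL PARAMETERS

### 5.1 CENTERED TARGETS

Let $\Phi_h(x,a)=Q_h^\star(x,a)-(H-h+1)c(x,0)$, $\phi_h(x)=\min_a\Phi_h(x,a)$ and $\phi_{H+1}=0$. For a tuple $(h,x,a)$, define the reference target and the *drop* by

$$Y^\star=f(a)-f(0)+(H-h)\big(g(X')-g(x)\big)+\phi_{h+1}(X'),\qquad D=(H-h)\big(g(x)-g(X')\big)_+.\tag{3}$$

The Bellman equation reads $\Phi_h(x,a)=\mathbb EY^\star$. Since $\mathbb E|g(X')-g(x)|\le M^2$, backward induction gives $|\Phi_h|\le 2H^2M^2$. Hence, with $C_0=3H^2M^2$ and a constant $C_1\ge1$,

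$$|\Phi_h|\le C_0,\qquad Y^\star\ge-D-C_0,\qquad D\le Hg(x),\qquad \max\{\mathbb E|Y^\star|^r,\ \mathbb ED^r\}\le C_1.\tag{4}$$

### 5.2 THE ESTIMATOR AND ITS ERROR BOUND

Let $L=\log(8AT^3)$ and $\psi_\tau(y)=\tau\log\max\{1+y/\tau,\,1/2\}$. The function $\psi_\tau$ is nondecreasing and 2-Lipschitz. For an *allowance* $b\ge1$, let $\mathcal T(b)=\{4b\,2^i:0\le i\le\lceil\log_2T\rceil\}$ and

$$\hat\mu_b(y_1,\dots,y_n)=\max_{\tau\in\mathcal T(b)}\frac{\sum_{i\le n}\psi_\tau(y_i)-2L\tau}{\max\{n,1\}}.\tag{5}$$

With no samples, $\hat\mu_b=-8Lb$.

**Lemma 1 (Estimation Error).** *Let $Y_1,Y_2,\dots$ be i.i.d. with mean $\mu$ and $\mathbb E|Y_1|^r\le C_1$, where $r\in(1,2]$. With probability at least $1-1/(2AT^2)$, for all $1\le n\le T$,*

$$-CL\Big(\frac bn+n^{1/r-1}\Big)\le\hat\mu_b(Y_1,\dots,Y_n)-\mu\le\mathbb E(-2b-Y_1)_+-\frac bn.\tag{6}$$

*Proof sketch.* The variables $\exp(\pm\psi_\tau(Y_i)/\tau)$ generate two supermartingales. See Appendix A.

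The estimate is thus optimistic, except for the contribution of outcomes below $-2b$.

## 6 REINFORCEMENT LEARNING WITH A SHARED BUDGET

The algorithm takes a function $\sigma$ with $\sigma(N)\ge\sqrt N$ for $N\ge1$. The default is $\sigma(N)=\sqrt N$. It runs in *phases*, each with a *budget* $B$, starting from $B=1$.

Every step has a weight $w_h$, with $w_1=1$. On arrival at $(h,x)$, the weight is added to the *load* of $(h,x)$. The samples of $(h,x)$ are kept in a *record* with a *capacity* $N$. If there is no record, or if the load now exceeds its capacity, an empty record replaces it. The new capacity is the least power of two that is at least the load, and the new allowance is

$$b=\max\{\sigma(N),\ B/\langle x\rangle\}.\tag{7}$$

The algorithm applies $\hat\mu_b$ to the targets stored for each action. It plays the smallest minimizing action and calls the minimum $v_h$. If this is the $i$-th play of that action in the record, it sets

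$$w_{h+1}=N/i.\tag{8}$$

After the episode it stores, for each $h$ and with $v_{H+1}=0$, the target

$$Y_h=f(a_h)-f(0)+(H-h)\big(g(x_{h+1})-g(x_h)\big)+v_{h+1}.\tag{9}$$

It also adds $\sum_hw_{h+1}D_h\mathbf 1\{D_h>b_h\}$ to a counter $W$, where $D_h$ is the observed drop and $b_h$ is the allowance used. If $W>B$ and $B<T$, it doubles $B$ and begins a new phase with all loads, records and $W$ cleared. Appendix B gives pseudocode.

The first action in any record is $0$, which reveals $c(x,0)$. The targets and drops can therefore be computed from observed costs.

## 7 REGRET ANALYSIS

### 7.1 FINAL REGRET BOUNDS

**Theorem 1 (Lower Bounds).** *Fix $H,A\ge2$ and $1<s<r\le2$. For all sufficiently large $T$, all $G\ge1$ and every algorithm, the following hold.*

*(a) The regret is at least $cT^{1/r}$ on some MDP in $\mathcal M(r,1,6)$.*

*(b) If the regret is at most $R$ throughout $\mathcal M(r,G,6)$, then on some MDP in $\mathcal M(s,G,6)$,*

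$$\mathrm{Regret}(K)\ge c\,TR^{-r}\min\{G,R\}^{1+r-s}.\tag{10}$$

*Both statements hold even if the algorithm is given $\mathcal X$ and the cost function.*

*Proof sketch.* The state occasionally jumps to a height $U$ and then descends. For (a), the states on the way down have independent best actions. For (b), one of them hides a drop. See Appendix F.

**Theorem 2 (Upper Bound without Tail Parameters).** *With $\sigma(N)=\sqrt N$, the algorithm uses only $K$, $H$ and $A$. For every $r\in(1,2]$, all $G,M\ge1$ and every MDP in $\mathcal M(r,G,M)$,*

$$\mathrm{Regret}(K)\le\widetilde O\big(T^{1/r}+\min\{G,\sqrt T\}^{3-r}\big).\tag{11}$$

At $r=2$ this bound is $\widetilde O(\sqrt T)$. By Theorem 1, any algorithm with that guarantee has worst-case regret at least $T^{1/s}+\min\{G,\sqrt T\}^{3-s}$ at each order $s<2$, up to logarithmic factors.

One may also accept more regret at some orders in exchange for less at others. Let $I\subseteq(1,2]$ be nonempty and let $\beta\ge0$. Call $\rho:I\to(0,1]$ *attainable at $\beta$* if one algorithm has worst-case regret at most $T^{\rho(r)+o(1)}$ on $\mathcal M(r,T^\beta,M)$ for every $r\in I$ and every fixed $M$.

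**Theorem 3 (All Attainable Exponents).** *Fix $H,A\ge2$. The function $\rho$ is attainable at $\beta$ if and only if $\rho(r)\ge1/r$ on $I$ and*

$$\rho(s)\ge1-r\rho(r)+(1+r-s)\min\{\beta,\rho(r)\}\qquad\text{for all }s<r\text{ in }I.\tag{12}$$

*Proof sketch.* Theorem 1 gives necessity. For sufficiency, we choose $\sigma$ according to $\rho$. See Appendix G.

**Corollary 1 (Threshold).** *On $I=(1,2)$ or $I=(1,2]$, the minimax exponents $\rho(r)=1/r$ are attainable at $\beta$ if and only if $\beta\le4/9$.*

*Proof.* Condition (12) becomes $s(1+r-s)\min\{\beta,1/r\}\le1$. It holds for $\beta\le4/9$, because $s(1+r-s)\le s(3-s)\le9/4$. For $\beta>4/9$, it fails at $s=3/2$ when $r$ is close to 2. ∎

### 7.2 CAPACITY AND BUDGET BOUNDS

For the rest of this section, fix an MDP in $\mathcal M(r,G,M)$ and any $\sigma$ with $\sigma(N)\ge\sqrt N$. Let $j$ range over all records of the run. Record $j$ has step $h_j$, state $x_j$, capacity $N_j$ and allowance $b_j$. Let $B_{\rm fin}$ be the final budget.

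**Lemma 2 (Capacities and Budget).** *On every trajectory, $\sum_jN_j\le\widetilde O(T)$ and $\sum_j\langle x_j\rangle^{-1}\le\widetilde O(1)$. Moreover,*

$$\mathbb E\sum_jN_j\langle x_j\rangle^{r-1}\le\widetilde O(T),\qquad\mathbb E\sum_jN_j^{1/r}\le\widetilde O(T^{1/r}),\qquad\mathbb EB_{\rm fin}\le\widetilde O(T^{1/r}).\tag{13}$$

*Proof sketch.* The total weight grows by a logarithmic factor per step, so (2) extends to the capacities. Once $B>T^{1/r}$, the expected further additions to $W$ total $\widetilde O(T^{1/r})$. See Appendix C.

### 7.3 WEIGHTED ERROR DECOMPOSITION

Let $a_j^\star$ be the smallest optimal action at $(h_j,x_j)$, and let $n_j$ be its total number of plays in record $j$. Let $\mathbb E_j$ denote expectation over one transition from $(h_j,x_j,a_j^\star)$. Define the *hidden gain* $e_j$ and its weighted total $\Xi$ by

$$e_j=\mathbb E_j[D\mathbf 1\{D>b_j\}],\qquad\Xi=\sum_jN_je_j\mathbf 1\{n_je_j>b_j\}.\tag{14}$$

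**Lemma 3 (Error Decomposition).** *We have* $\mathrm{Regret}(K)\le\widetilde O\big(\mathbb E\sum_j(b_j+N_j^{1/r})+\mathbb E\,\Xi\big)$.

*Proof sketch.* Underestimates are summed by the usual recursion. Overestimates are summed with the weights (8), which bound the influence of a stored target on later decisions. See Appendix D.

### 7.4 HIDDEN GAIN BOUND

Let $\Psi(J)=\sup\{N/\sigma(N):N\ge1,\ \sigma(N)<J\}$, with $\sup\emptyset=0$. Let $F(J)=TJ^{2-2r}$ if $J\ge2HG$, and $F(J)=TJ^{1-r}$ otherwise.

**Lemma 4 (Hidden Gains).** *For every $J\ge1$,*

$$\mathbb E\,\Xi\le\widetilde O\big(T^{1/r}+J^{2-r}\Psi(J)+F(J)\big).$$

*Proof sketch.* Drops above $J$ are controlled by the moment bound and, when $J\ge2HG$, by nonnegativity of the cost. The rest of $\Xi$ is matched in expectation by small increments of $W$. A phase ends as soon as $W$ exceeds $B$, so only a bounded number of these increments can overshoot the budget. See Appendix E.

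### 7.5 COMBINING THE BOUNDS

By (7), $\sum_jb_j\le\sum_j\sigma(N_j)+B_{\rm fin}\sum_j\langle x_j\rangle^{-1}$. Lemmas 2–4 therefore give, for every $J\ge1$,

$$\mathrm{Regret}(K)\le\widetilde O\Big(T^{1/r}+\mathbb E\sum_j\sigma(N_j)+J^{2-r}\Psi(J)+F(J)\Big).\tag{15}$$

*Proof of Theorem 2.* For $\sigma(N)=\sqrt N$ we have $\Psi(J)\le J$, and $\mathbb E\sum_j\sigma(N_j)\le\widetilde O(T^{1/r})$ by (13).

If $G\ge\sqrt T$, take $J=\sqrt T$. Each of the last two terms of (15) is then at most $T^{(3-r)/2}$.

Otherwise take $J=2H\max\{G,T^{1/(2r)}\}$. Then $F(J)\le T^{1/r}$, and $J^{3-r}\le C(G^{3-r}+T^{1/r})$ because $3-r\le2$. ∎

## 8 NUMERICAL VALUES OF THE EXPONENTS

The table evaluates the proved exponents of $T$. It does not report a simulation.

| Bound | $r=1.25$ | $r=1.5$ | $r=1.75$ |
|---|---|---|---|
| Anonymous (2026), fixed $G$, known $\epsilon=r-1$ | 0.960 | 0.889 | 0.816 |
| Theorem 2, $G\le T^{4/9}$ (minimax) | 0.800 | 0.667 | 0.571 |
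| Theorem 2, $G=T^{0.45}$ | 0.800 | 0.675 | 0.571 |
| Theorem 2, $G\ge T^{1/2}$ | 0.875 | 0.750 | 0.625 |

As the offset grows, the loss appears first at $r=3/2$ and then spreads to all $r<2$.

## 9 CONCLUSION

Under (C1)–(C4) with a fixed offset, the optimal regret exponent is $1/r$, and it can be reached without knowing the tails. This remains true for offsets up to $T^{4/9}$, and Theorem 3 describes every possible trade-off beyond that point. Our results concern worst-case exponents for fixed $H$ and $A$. We have not determined the optimal logarithmic factors or the optimal dependence on $H$, $A$ and $M$.

## REFERENCES

Anonymous. Robust reinforcement learning under heavy-tailed dynamics. Submission to ICLR 2027, 2026.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

A. Cassel and A. Rosenberg. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.

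O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et Statistiques*, 2012.

Y. Chen, Y. Liu, J. Huang, Y. Du, and L. Huang. Best-of-both-worlds for heavy-tailed Markov decision processes. arXiv:2602.01295, 2026.

T. N. Do and H. D. Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.

G. Genalti, L. Marsigli, N. Gatti, and A. M. Metelli. $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. *COLT*, 2024.

G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

H. Hadiji and G. Stoltz. Adaptation to the range in $K$-armed bandits. *JMLR*, 2023.

J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 2015.

J. Huang, Y. Dai, and L. Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. *ICML*, 2022.

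C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.

A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.

V. Zhuang and Y. Sui. No-regret reinforcement learning with heavy-tailed rewards. *AISTATS*, 2021.

## A PROOF OF THE ESTIMATION ERROR BOUND

We first check that, for all real $z$,

$$\frac1{\max\{1+z,1/2\}}\le1-z+2|z|^r.$$

For $z\ge-1/2$, the left side equals $1-z+z^2/(1+z)$. The last term is at most $2z^2\le2|z|^r$ if $z\le1$, and at most $z\le z^r$ if $z>1$. For $z<-1/2$, the left side is 2 and the right side is at least $1+\frac12+\frac12$.

The definition of $\psi_\tau$ and this inequality give

$$\mathbb Ee^{\psi_\tau(Y_1)/\tau}\le\exp\big(\mathbb E\max\{Y_1,-\tau/2\}/\tau\big),\qquad\mathbb Ee^{-\psi_\tau(Y_1)/\tau}\le\exp\big(-\mu/\tau+2C_1\tau^{-r}\big).$$

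By Ville's inequality, a nonnegative supermartingale started at 1 ever reaches $e^L$ with probability at most $e^{-L}$. Also $|\mathcal T(b)|\le2T$. Hence, outside an event of probability at most $4Te^{-L}=1/(2AT^2)$, for all $n$ and all $\tau\in\mathcal T(b)$,

$$n\mu-2C_1n\tau^{1-r}-L\tau\le\sum_{i\le n}\psi_\tau(Y_i)\le n\mu+n\,\mathbb E(-\tau/2-Y_1)_++L\tau.$$

The upper bound in (6) follows because every $\tau$ is at least $4b$. For the lower bound, take the smallest $\tau\in\mathcal T(b)$ with $\tau\ge n^{1/r}$. It satisfies $\tau\le4b+2n^{1/r}$ and $\tau^{1-r}\le n^{1/r-1}$. Substituting these into $\hat\mu_b\ge\mu-2C_1\tau^{1-r}-3L\tau/n$ completes the proof. ∎

## B PSEUDOCODE

Set $B=1$ and $W=0$, with all loads zero and no records. In each episode, do the following.

1. Set $w_1=1$.
2. For $h=1,\dots,H$:
   - Observe $x_h$ and add $w_h$ to the load of $(h,x_h)$.
   - If $(h,x_h)$ has no record, or its load exceeds the capacity, open an empty record as in Section 6.
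   - Evaluate (5) for every action, play the smallest minimizer $a_h$, and let $v_h$ be the minimum.
   - Set $w_{h+1}$ by (8).
3. For each $h$, append the target (9) to the samples of $a_h$ in the record used at step $h$.
4. Add $\sum_hw_{h+1}D_h\mathbf 1\{D_h>b_h\}$ to $W$.
5. If $W>B$ and $B<T$, double $B$ and clear $W$, all loads and all records.

## C PROOF OF THE CAPACITY AND BUDGET BOUNDS

Write $t=(k,h)$ for a step and $t^+=(k,h+1)$. Write $t\in j$ if step $t$ uses record $j$. Let $\Lambda=1+\log T$.

**Weights within a record.** Whenever a record is used, the load is at most its capacity. We claim that all weights are at least 1. If this holds up to the current step, the current record has been used at most $N_j$ times, so (8) is also at least 1. Thus each record is used at most $\min\{N_j,T\}$ times, and

$$\sum_{t\in j}w_t\le N_j,\qquad\sum_{t\in j}w_{t^+}\le A\Lambda N_j.\tag{16}$$

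Within one phase, the capacities at $(h,x)$ are distinct powers of two, each less than twice the final load. Their sum is at most four times that load. For any function $\chi\ge0$, this fact and (16) give

$$\sum_{j:h_j=h}N_j\chi(x_j)\le4\sum_kw_h^k\chi(x_h^k),\qquad\sum_kw_{h+1}^k\chi(x_h^k)\le A\Lambda\sum_{j:h_j=h}N_j\chi(x_j).\tag{17}$$

**Pathwise bounds.** Iterating (17) with $\chi=1$ and $w_1^k=1$ gives $\sum_jN_j\le\widetilde O(T)$. There are at most $\lceil\log_2T\rceil+1$ phases, so each state has $\widetilde O(1)$ records. By (C1), the $i$-th smallest value of $\langle x\rangle$ among the visited states is at least $i/M$. At most $T$ states have records. Hence $\sum_j\langle x_j\rangle^{-1}\le\widetilde O(1)$.

**Moment bounds.** By Jensen's inequality and (C3),

$$\mathbb E[\langle X'\rangle^{r-1}\mid x,a]\le(1+M)\langle x\rangle^{r-1}.$$

The weight $w_{h+1}^k$ is fixed before $x_{h+1}^k$ is drawn, so

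$$\mathbb E\sum_kw_{h+1}^k\langle x_{h+1}^k\rangle^{r-1}\le(1+M)\,\mathbb E\sum_kw_{h+1}^k\langle x_h^k\rangle^{r-1}.$$

Start from (2), and alternate this inequality with (17) for $\chi(x)=\langle x\rangle^{r-1}$. This proves the first bound in (13), and also

$$\mathbb E\sum_tw_{t^+}\langle x_t\rangle^{r-1}\le\widetilde O(T).\tag{18}$$

Hölder's inequality gives

$$\sum_jN_j^{1/r}\le\Big(\sum_jN_j\langle x_j\rangle^{r-1}\Big)^{1/r}\Big(\sum_j\langle x_j\rangle^{-1}\Big)^{1-1/r}.$$

The second bound in (13) follows by Jensen's inequality.

**The budget.** The value $B_{\rm fin}$ equals 1 plus the sum of the budgets of the phases that ended in a doubling. Those with $B\le T^{1/r}$ contribute at most $2T^{1/r}$. Each of the others contributes less than its final value of $W$. At a step with $B>T^{1/r}$, (4) and (7) give

$$\mathbb E[D_t\mathbf 1\{D_t>b_t\}\mid\text{history before the transition}]\le C_1b_t^{1-r}\le C_1T^{1/r-1}\langle x_t\rangle^{r-1}.$$

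By (18), the expected total added to $W$ at such steps is $\widetilde O(T^{1/r})$. ∎

## D PROOF OF THE ERROR DECOMPOSITION

**The confidence event.** When a record is opened, attach to each action a fresh i.i.d. sequence of next states. The $i$-th play of that action uses the $i$-th term. Conditional on the history at the opening, $(h_j,x_j,b_j)$ is fixed and the reference targets (3) are i.i.d. There are at most $T$ records. By Lemma 1, with probability at least $1-1/T$, the bounds (6) hold for the reference targets of every record and action.

Action gaps are at most $2C_0$, so the complementary event contributes at most $2C_0$ to (1). We now work on the confidence event.

**Two kinds of error.** Define

$$u_t=(\Phi_h(x_t,a_t)-v_t)_+,\qquad o_t=(v_t-\phi_h(x_t))_+,$$

and set both to zero at step $H+1$. The action gap at $t$ is at most $u_t+o_t$.

The target stored at $t$ differs from its reference target by $v_{t^+}-\phi_{h+1}(x_{t^+})$, which lies in $[-u_{t^+},o_{t^+}]$. Let $t_1,t_2,\dots$ be the plays of one action in one record. Let $\hat\mu_n$ and $\hat\mu_n^\star$ be the estimates (5) from the first $n\ge1$ stored and reference targets. Since $\psi_\tau$ is nondecreasing and 2-Lipschitz,

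$$-\frac2n\sum_{i\le n}u_{t_i^+}\le\hat\mu_n-\hat\mu_n^\star\le\frac2n\sum_{i\le n}o_{t_i^+}.\tag{19}$$

A record is used at most once per episode, so the targets of all earlier plays are available at each use.

**Underestimates.** We have $u_{t_1}\le C_0+8Lb_j$. For $n\ge1$, (6) and (19) give

$$u_{t_{n+1}}\le CL\Big(\frac{b_j}n+n^{1/r-1}\Big)+\frac2n\sum_{i\le n}u_{t_i^+}.$$

Sum over the plays, of which there are at most $\min\{N_j,T\}$. Then sum over actions and over the records at step $h$. This gives

$$\sum_ku_{(k,h)}\le CL\Lambda\sum_{j:h_j=h}(b_j+N_j^{1/r})+2\Lambda\sum_ku_{(k,h+1)}.$$

Backward induction yields $\sum_tu_t\le\widetilde O\big(\sum_j(b_j+N_j^{1/r})\big)$.

**Overestimates.** Now let $t_1,\dots,t_{n_j}$ be the plays of $a_j^\star$ in record $j$. We claim that for every $t\in j$,

$$o_t\le e_j\mathbf 1\{n_je_j>b_j\}+C\,\mathbf 1\{b_j<C_0\}+2\sum_{i\le n_j}\frac{o_{t_i^+}}i.\tag{20}$$

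The value $v_t$ is at most the estimate for $a_j^\star$, which is based on some number $n\le n_j$ of samples. If $n=0$, then $o_t\le(C_0-8Lb_j)_+$, and (20) holds. If $n\ge1$, then (6) and (19) give

$$o_t\le\Big(\mathbb E_j(-2b_j-Y^\star)_+-\frac{b_j}n\Big)_++2\sum_{i\le n}\frac{o_{t_i^+}}i.$$

When $b_j<C_0$, the first term is at most $\mathbb E_j|Y^\star|\le C_1$. When $b_j\ge C_0$, (4) gives $(-2b_j-Y^\star)_+\le(D-b_j)_+$. The first term is then at most $(e_j-b_j/n)_+\le e_j\mathbf 1\{n_je_j>b_j\}$. This proves (20).

Multiply (20) by $w_t$ and sum over $t\in j$ using (16). Note that $b_j<C_0$ implies $N_j<C_0^2$, and that $N_j/i=w_{t_i^+}$ by (8). We obtain

$$\sum_{t\in j}w_to_t\le N_je_j\mathbf 1\{n_je_j>b_j\}+C+2\sum_{t\in j}w_{t^+}o_{t^+}.$$

Sum over the records at each step and apply backward induction. Since $w_t\ge1$ and $b_j\ge1$,

$$\sum_to_t\le\sum_tw_to_t\le C\Big(\Xi+\sum_jb_j\Big).$$

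Adding the two error bounds and taking expectations proves the lemma. ∎

## E PROOF OF THE HIDDEN GAIN BOUND

Let $\bar e_j=\mathbb E_j[D\mathbf 1\{D>J\}]$. We divide the records into three groups. The group of a record is determined when it is opened.

**Records in a phase with $B\ge T$.** Since $e_j\le C_1$, Lemma 2 bounds their contribution to $\Xi$ by $\widetilde O(T)$. They exist only if $B_{\rm fin}\ge T$. Their expected contribution is therefore at most $\widetilde O(\mathbb EB_{\rm fin})\le\widetilde O(T^{1/r})$.

**Other records with $\bar e_j\ge e_j/2$.** These contribute at most $2\sum_jN_j\bar e_j$. By (4), $\bar e_j\le C_1J^{1-r}$, which gives the bound $\widetilde O(TJ^{1-r})$.

Suppose now that $J\ge2HG$. Since $D\le H(G+M|x_j|)$, we have $\bar e_j=0$ unless $|x_j|>J/(2HM)$. Hence

$$\bar e_j\le C_1J^{1-r}\big(2HM\langle x_j\rangle/J\big)^{r-1}.$$

By (13), the expected contribution is then $\widetilde O(TJ^{2-2r})$. In both cases it is $\widetilde O(F(J))$.

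**The remaining records.** Let $\Xi'$ be their contribution. For these records $\bar e_j<e_j/2$, which forces $e_j>0$ and $\sigma(N_j)\le b_j<J$. Put

$$z_j=\min\big\{J,\ (2C_1/e_j)^{1/(r-1)}\big\},\qquad m_j=\lceil b_j/e_j\rceil.$$

Whichever term attains the minimum, $\mathbb E_j[D\mathbf 1\{D>z_j\}]\le e_j/2$. Also $e_j\le2C_1z_j^{1-r}$. Therefore

$$\mathbb E_j[D\mathbf 1\{b_j<D\le z_j\}]\ge e_j/2,\qquad z_je_j\le2C_1J^{2-r}.\tag{21}$$

If $t$ is one of the first $m_j$ plays of $a_j^\star$ in such a record, define

$$\zeta_t=\frac{N_j}{m_j}D_t\mathbf 1\{b_j<D_t\le z_j\}.$$

Otherwise set $\zeta_t=0$. Everything in this definition except $D_t$ is determined before the transition. By (21), each such play has conditional mean at least $N_je_j/(2m_j)$. If $n_je_j>b_j$, then $n_j\ge m_j$, so all $m_j$ plays take place. The conditional means thus sum to at least $\Xi'/2$ on every trajectory, and

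$$\mathbb E\,\Xi'\le2\,\mathbb E\sum_t\zeta_t.\tag{22}$$

Each $\zeta_t$ is at most the amount that step $t$ adds to $W$, because $N_j/m_j\le N_j/i$ for $i\le m_j$. By (21), it also satisfies

$$\zeta_t\le\frac{N_jz_je_j}{b_j}\le2C_1J^{2-r}\Psi(J).$$

In a phase with $B<T$, the counter is at most $B$ before the last episode of the phase. The variables $\zeta_t$ of that phase therefore sum to at most $B+2HC_1J^{2-r}\Psi(J)$. Summing over phases gives

$$\sum_t\zeta_t\le2B_{\rm fin}+\widetilde O\big(J^{2-r}\Psi(J)\big).$$

Together with (22) and (13), this proves the lemma. ∎

## F PROOF OF THE LOWER BOUNDS

All instances start at state 0. We use the inequality $(x-1)^q\le x^q-x^{q-1}$, valid for $x\ge1$ and $q>1$. It shows that a move of at least one unit toward 0, without crossing it, satisfies (C4). Since $H\ge2$, any $m$ consecutive steps include at least $\lfloor m/2\rfloor$ with $h<H$.

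**Part (a).** Take $\mathcal X=\{0,1,\dots\}$, $g(x)=x$, $f=0$ and $U=\lfloor(T/2)^{1/r}\rfloor$. From 0, every action leads to $U$ with probability $U^{-r}$ and otherwise stays at 0. From $x\ge1$ the state moves to $x-1$, with one exception: for $U/2<x\le U$, an action $\omega_x\in\{0,1\}$ moves it to $x-2$. Every choice of $\omega$ gives an MDP in $\mathcal M(r,1,5)$. Draw the $\omega_x$ independently and uniformly.

If $U/2+2H<x\le U$ and $h<H$, then after any action at $x$ it is optimal to descend by two at each later step of the episode. Every action other than $\omega_x$ therefore has gap $H-h\ge1$.

With probability at least $1/2$, the first jump to $U$ occurs within $\lceil T/2\rceil$ steps. For large $T$, the next $\lfloor U/8\rfloor$ steps then lie within the run and visit new states above $U/2+2H$. At each of them, $\omega_x$ is independent of the history, so the algorithm misses it with probability at least $1/2$. The regret averaged over $\omega$ is at least $\lfloor U/16\rfloor/4\ge cT^{1/r}$.

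**Part (b): two easy cases.** Let $C_0$ be the constant in (4) for $M=5$. By (a), $R\ge cT^{1/r}$. If $\min\{G,R\}<4C_0+1$, the right side of (10) is bounded, and (a) at order $s$ proves the claim.

Otherwise put

$$b=\lfloor\min\{G,R\}\rfloor\ge4C_0,\qquad\bar n=T(b/R)^r\le T.$$

It suffices to prove a lower bound of $c\,\bar nb^{1-s}$. If $\bar n\le8\cdot97^2\,b^s$, then

$$(\bar nb^{1-s})^s=\bar n\,(\bar nb^{-s})^{s-1}\le CT,$$

and (a) at order $s$ again suffices. So assume $\bar n>8\cdot97^2\,b^s$, and set

$$U=\lceil96R/b\rceil,\qquad n=\lfloor T/(4U^r)\rfloor,\qquad p=b^{-s},\qquad\Delta=pb/4.$$

Since $96\le U\le97R/b$, we have $n\ge\bar n/(8\cdot97^2)$ and $np\ge1$.

**The instances.** Take $\mathcal X=\mathbb Z\cap[-b,\infty)$ and $g(x)=x+b$. Let $f(1)=\Delta$, and $f(a)=0$ for $a\ne1$.

Under the kernel $P_0$, actions do not affect transitions. From 0 the state jumps to $U$ with probability $U^{-r}$ and otherwise stays. Every other state moves one unit toward 0. This MDP lies in $\mathcal M(r,G,5)$.

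For $1\le y\le U$, the kernel $P_y$ differs from $P_0$ only at the pair $(y,1)$. There the next state is $y-1-b$ with probability $p$, and $y-1$ otherwise. At this pair,

$$\mathbb E|X'-y|^s\le1+p(b+1)^s\le5,\qquad\mathbb E|X'|^s\le(y-1)^s+pb^s\le y^s-y^{s-1}+1.$$

At state 0, both moments equal $U^{s-r}\le1$. So this MDP lies in $\mathcal M(s,G,5)$.

**The gaps.** Write $\mathbb E^0$ and $\mathbb E^y$ for expectations under these kernels. Let $S_y$ count the plays of action 1 at state $y$. Under $P_0$, action 1 always has gap $\Delta$, so

$$\sum_{y=1}^U\mathbb E^0S_y\le R/\Delta.\tag{23}$$

Under $P_y$, for $h<H$ and $a\ne1$, (4) gives

$$Q_h^\star(y,a)-Q_h^\star(y,1)=p\big[V_{h+1}^\star(y-1)-V_{h+1}^\star(y-1-b)\big]-\Delta\ge p(b-2C_0)-\Delta\ge\Delta.$$

Among the first $n$ visits to $y$, let $Z_y$ count those with $h<H$ and an action other than 1. The regret under $P_y$ is at least $\Delta\,\mathbb E^yZ_y$.

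**Comparison with $P_0$.** Couple the runs under $P_0$ and $P_y$ by attaching an independent coin of bias $p$ to each play of $(y,1)$. They agree until a coin succeeds, which happens with probability at most $p\,\mathbb E^0S_y$. Since $0\le Z_y\le n$,

$$\mathbb E^yZ_y\ge\mathbb E^0Z_y-np\,\mathbb E^0S_y.\tag{24}$$

Under $P_0$, a cycle consists of a wait at 0 followed by one visit to each of $U,\dots,1$. Its mean length is $U^r+U\le2U^r$. By Markov's inequality, $n$ cycles finish within $T$ steps with probability at least $1/2$. Each descent contains at least $U/3$ steps with $h<H$. Hence

$$\sum_y\mathbb E^0Z_y\ge nU/6-\sum_y\mathbb E^0S_y.\tag{25}$$

By (23)–(25), the regret averaged over $y$ is at least

$$\frac{\Delta n}6-(1+np)\frac RU\ge\frac{npb}{24}-\frac{2npb}{96}=\frac{nb^{1-s}}{48}\ge c\,\bar nb^{1-s}.$$

This proves (b). In each construction, the instances share their state space and cost function, so revealing these does not help the algorithm. ∎

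**Relation to the polynomial tail condition.** Suppose that $r<2$. In any instance above, replace each transition with probability $\eta$ by $x\mapsto x+Z$, where $Z$ is a positive integer with $\mathbb P(Z\ge i)=i^{-2}$. Equation 1 of Anonymous (2026) then holds with tail index 2. Its constants depend on the instance, and the bound of that paper does not involve them.

For $q\in\{s,r\}$ we have $|x+Z|^q-|x|^q\le2(|x|^{q-1}Z+Z^q)$. So for small $\eta$, an instance of order $q$ satisfies (C3) and (C4) with $M=6$. By (4), it also satisfies the target moment condition with $\epsilon=q-1$.

The perturbation changes the law of a run by at most $T\eta$ in total variation. By the recursion $\Phi_h=\mathbb EY^\star$, it changes all gaps by $O(\eta)$, uniformly. Letting $\eta\to0$ shows that Theorem 1 also holds for the classes restricted by these two conditions.

## G PROOF OF THE CHARACTERIZATION OF ATTAINABLE EXPONENTS

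**Necessity.** Theorem 1(a) gives $\rho(r)\ge1/r$. Theorem 1(b), with $G=T^\beta$ and $R=T^{\rho(r)+o(1)}$, gives (12).

**Sufficiency.** Run the algorithm with

$$\sigma(N)=\inf_{r\in I}\sigma_r(N),\qquad\sigma_r(N)=T^{\rho(r)}(N/T)^{1/r}.$$

Since $\rho(r)\ge1/r\ge1/2$, we have $\sigma(N)\ge\sqrt N$. Let the MDP lie in $\mathcal M(s,T^\beta,M)$ with $s\in I$, and apply (15) at order $s$. By (13),

$$\mathbb E\sum_j\sigma(N_j)\le T^{\rho(s)-1/s}\,\mathbb E\sum_jN_j^{1/s}\le\widetilde O(T^{\rho(s)}).$$

Next, $N/\sigma_r(N)=T^{1-r\rho(r)}\sigma_r(N)^{r-1}$. When $\sigma(N)<J$, we may let $\sigma_r(N)$ approach $\sigma(N)$ through values below $J$. This shows that

$$J^{2-s}\Psi(J)\le\sup_{r\in I}T^{1-r\rho(r)}J^{1+r-s}.\tag{26}$$

Let $\rho_*=\inf_I\rho$. We claim that both $\theta=\min\{\beta,\rho_*\}$ and $\theta=1/(2s)$ satisfy

$$1-r\rho(r)+(1+r-s)\theta\le\rho(s)\qquad\text{for all }r\in I.\tag{27}$$

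For the first value and $r>s$, this follows from (12). For the first value and $r\le s$, the left side is at most $\theta\le\rho(s)$. For the second value, the left side is at most $2\theta=1/s\le\rho(s)$.

If $\beta<\rho_*$, take $J=2HT^{\max\{\beta,1/(2s)\}}$. By (26) and (27), $J^{2-s}\Psi(J)\le CT^{\rho(s)}$. Also $F(J)=TJ^{2-2s}\le T^{1/s}$.

If $\beta\ge\rho_*$, take $J=T^{\rho_*}$. Again $J^{2-s}\Psi(J)\le T^{\rho(s)}$. In this case (27) reads

$$1-(s-1)\rho_*-r\big(\rho(r)-\rho_*\big)\le\rho(s).$$

Letting $\rho(r)\to\rho_*$ gives $F(J)\le TJ^{1-s}\le T^{\rho(s)}$.

In both cases, (15) yields $\mathrm{Regret}(K)\le\widetilde O(T^{\rho(s)})$. ∎
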